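# Midpoint Coordinate-Wise Minimization on Max-SAT Linear Programs: The Exact Ratio and an Uncomputable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dlask and Werner showed that coordinate-wise minimization solves a class of linear programs with two non-zeros per row, including the dual LP relaxation of weighted Max-2SAT. For longer clauses they observed good bounds experimentally. We determine what can be guaranteed for weighted Max-$k$SAT without hard clauses when their method (cyclic order, midpoint updates) is started at zero and run in exact arithmetic. The limit of the objective is at most $2-2/k$ times the LP optimum, and this ratio is tight. For $k\ge3$, it is undecidable whether the limit equals the optimum or nearly attains the worst-case ratio, even for one fixed list of clauses in which only four weights vary. Hence the limit cannot be computed within any constant factor below $2-2/k$, and the convergence time has no computable bound even on the instances that the method solves.

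## 1 Introduction

*Coordinate-wise minimization* improves one variable of a problem at a time. On non-differentiable convex problems, the best value of a variable is often not unique. The *relative interior rule* of Werner and Průša [13] then selects a value inside the interval of minimizers. A point at which every variable already obeys this rule is an *interior local minimum*. It need not be a global minimum.

Dlask and Werner [5] found a class of linear programs whose interior local minima are all global. Their main assumption is that the matrix has entries in $\{-1,0,1\}$ and at most two non-zeros per row. They implemented the rule by visiting the variables cyclically and taking the midpoint of each bounded interval of minimizers. Their first application is Max-SAT, where the rows are the clauses, so the guarantee covers clauses of length two. On benchmarks with clauses of length up to three, they report a median relative error of $1.9\cdot10^{-7}$. This raises the question of how much of the guarantee survives for longer clauses.

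Later work found further solvable classes [6] and described the fixed points of the method through constraint propagation [4]. On the dynamics, Werner and Průša [13] proved that bounded cyclic runs with continuous updates converge in value to an interior local minimum. Voráček and Werner [12] proved that max-sum diffusion and some related methods converge to a fixed point, and showed that the midpoint rule can cycle. These results do not say which value is reached when non-global interior local minima exist.

To state the problem, let an *instance* be a list of non-empty clauses $c$ with positive rational weights $w_c$ of total $W$. In Max-$k$SAT, each clause has at most $k$ literals, on distinct variables from a set $V$. For $x\in[0,1]^V$, let $x(c)$ be the sum of the values of the literals of $c$, where $\neg v$ has value $1-x_v$. The LP relaxation is

$$\mathrm{LP}=\max_{x\in[0,1]^V}\operatorname{val}(x),\qquad \operatorname{val}(x)=\sum_c w_c\min\{1,x(c)\}.$$

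Its dual, in the form used in [5, §4.1], is the minimization of

$$f(\varphi)=\sum_c(w_c-\varphi_c)^+ +\sum_{v\in V}\max\{P_v,N_v\}\quad\text{subject to }\varphi\ge0. \tag{1}$$

Here $r^+=\max\{r,0\}$, $P_v=\sum_{c\ni v}\varphi_c$ and $N_v=\sum_{c\ni\neg v}\varphi_c$. The minimum of (1) is $\mathrm{LP}$.

A *sweep* goes through the list and moves each $\varphi_c$ to the midpoint of its interval of minimizers. We write $\varphi^t$ for the point after $t$ sweeps and put $L=\lim_t f(\varphi^t)$. Unless stated otherwise, we start at $\varphi^0=0$, which gives the trivial bound $f(0)=W$. Arithmetic is exact throughout.

In this paper, we show that $\mathrm{LP}\le L\le(2-2/k)\,\mathrm{LP}$, that the constant is best possible, and that for $k\ge3$ no algorithm can locate $L$ within a smaller factor. All data and iterates are rational, and $\mathrm{LP}$ is computable in polynomial time. This distinguishes our result from non-computability results in computable analysis, such as [9], which concern problems with real-number data.

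Computations have been embedded in the runs of other optimization methods, giving PSPACE-hardness for the simplex method [7] and for online gradient descent [3]. Simulating machines by piecewise-affine maps is classical [2, 8, 11], as is computing at a geometrically shrinking scale [1]. We use both of these ideas. The work here lies in realizing them by clause updates from $\varphi=0$ and in making the outcome select between the optimum and the worst possible ratio.

## 2 Reformulation of the Updates

Call $m_v=P_v-N_v$ the *margin* of variable $v$, and put $m(v)=m_v$ and $m(\neg v)=-m_v$. A literal is *true*, *tied* or *false* if its margin is positive, zero or negative. Changing $\varphi_c$ changes the margin of every literal of $c$ by the same amount. The *breakpoints* of $c$ are the numbers

$$w_c\qquad\text{and}\qquad r_\ell=\varphi_c-m(\ell)\quad(\ell\in c),$$

counted with multiplicity. They do not depend on $\varphi_c$.

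**Lemma 1.** *Let $r\le r'$ be the two smallest breakpoints of $c$. The minimizers of $f$ over $\varphi_c\ge0$ form the interval $I_c=[r^+,(r')^+]$, so the update is*

$$\varphi_c\leftarrow\tfrac12\bigl(r^+ +(r')^+\bigr). \tag{2}$$

*Proof.* Up to a constant, the restriction of $f$ is $(w_c-\varphi_c)^+ +\sum_{\ell\in c}(\varphi_c-r_\ell)^+$. Its slope is $-1$ plus the number of breakpoints below $\varphi_c$. ∎

In particular, the update is continuous, and the rule of [5] for unbounded intervals is never needed.

*Example 1.* Take the clauses $v_1\vee\dots\vee v_k$ and $\neg v_1\vee\dots\vee\neg v_k$ with weights $1$, where $k\ge2$. The point $\varphi=(1,1)$ is an interior local minimum with $f=k$, while $\mathrm{LP}=2$. So our ratio needs some assumption on the starting point.

*Example 2.* Take the clauses

$$b,\quad b',\quad a\vee\neg b\vee\neg b',\quad a',\quad\neg b\vee\neg b',\quad\neg a\vee\neg a'$$

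with weights $4,4,2,2,2,2$, followed by the same six clauses with all literals negated. By (2), every update halves $w_c-\varphi_c$, and all margins vanish after each sweep. Hence $f(\varphi^t)=24+8\cdot2^{-t}$, while $\mathrm{LP}=22$. This is the smallest case of the construction in §3.2.

## 3 Main Result

**Theorem 1.** *Let $k\ge2$. On every Max-$k$SAT instance and for every start $\varphi^0\ge0$ with $f(\varphi^0)\le W$,*

$$\mathrm{LP}\le L\le(2-2/k)\,\mathrm{LP}.$$

*The constant $2-2/k$ cannot be decreased, even for $\varphi^0=0$.*

**Theorem 2.** *Let $k\ge3$ and $1<\theta<2-2/k$. There are an undecidable set $K\subseteq\mathbb N$ and a computable sequence of Max-$k$SAT instances, indexed by $n\in\mathbb N$, such that for $\varphi^0=0$*

- *$L=\mathrm{LP}$ if $n\in K$,*
- *$L\ge\theta\,\mathrm{LP}$ if $n\notin K$.*

*All the instances have the same list of clauses, and only four weights depend on $n$.*

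We prove Theorem 1 here. The proof of Theorem 2 is outlined in §3.3 and given in Appendix B.

### 3.1 The Upper Bound

Let $\tau_c$ and $u_c$ be the numbers of true and tied literals of $c$. The next two lemmas are proved in Appendix A. The second is a special case of results in [13].

**Lemma 2.** *The value $\varphi_c$ lies in the relative interior of $I_c$ if and only if $c$ has one of the following types.*

| Type | $\varphi_c$ | Literals |
|---|---|---|
| 1 | $\varphi_c=0$ | $\tau_c+u_c\ge2$ |
| 2 | $0<\varphi_c<w_c$ | $\tau_c=1,\ u_c=0$ |
| 3 | $\varphi_c>w_c$ | $\tau_c=0,\ u_c=0$ |
| 4 | $\varphi_c=w_c$ | $\tau_c=0,\ u_c=1$ |
| 5 | $0<\varphi_c\le w_c$ | $\tau_c=0,\ u_c\ge2$ |

**Lemma 3.** *For every start $\varphi^0\ge0$, some interior local minimum $\varphi$ has $f(\varphi)=L$.*

Let $\varphi$ be any interior local minimum. As in [5, Theorem 2], put $x_v=1,\frac12,0$ according as $v$ is true, tied or false. Then $\max\{P_v,N_v\}=x_vP_v+(1-x_v)N_v$, so

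$$f(\varphi)=\sum_c\bigl[(w_c-\varphi_c)^+ +\varphi_c\,x(c)\bigr],\qquad x(c)=\tau_c+u_c/2 .$$

For types 1–4, the summand equals $w_c\min\{1,x(c)\}$. Therefore

$$\Gamma:=f(\varphi)-\operatorname{val}(x)=\sum_{c\text{ of type }5}\varphi_c\,(u_c/2-1). \tag{3}$$

Now take $\varphi$ from Lemma 3, so that $f(\varphi)=L\le W$. Let $W_j$ be the total weight of the clauses of type $j$. Then $\operatorname{val}(x)=W_1+W_2+W_4/2+W_5$, and

$$2\Gamma\le(k-2)W_5,\qquad \Gamma\le W-\operatorname{val}(x)=W_3+W_4/2 .$$

Write $\sum_v|m_v|$ as the sum of the margins of all true literals. The coefficient of $\varphi_c$ in this sum is the number of true literals of $c$ minus the number of false ones. Hence $0\le\sum_v|m_v|\le W_2-W_3$. It follows that $\operatorname{val}(x)\ge W_5+\Gamma$, and so $(k-2)\operatorname{val}(x)\ge k\Gamma$. We conclude that

$$L=\operatorname{val}(x)+\Gamma\le(2-2/k)\operatorname{val}(x)\le(2-2/k)\,\mathrm{LP}.$$

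The inequality $\mathrm{LP}\le L$ is weak duality.

### 3.2 The Lower Bound

There is nothing to prove for $k=2$, so let $k\ge3$. Fix positive integers $d$ and $\Lambda$, and put $\lambda_j=2^{d+1-j}\Lambda$.

We build an instance called the *trap*. Its variables are partitioned into *groups* of size $k-1$, which form a rooted tree. The root group consists of $k-1$ *inlets*. Every other group consists of one *head* and $k-2$ inlets. For a group $g$, let $\neg g$ denote $\bigvee_{b\in g}\neg b$. The first half of the list is as follows.

1. List the unit clause $v$ of weight $\lambda_0$ for each inlet $v$ of the root.
2. In rounds $j=1,\dots,d$, give a new child group to each of the $2^{j-1}$ groups $g$ that exist before the round. List the *link* $a\vee\neg g$, where $a$ is the new head, and then the unit clause $v$ for each new inlet $v$. All these clauses have weight $\lambda_j$.
3. List the *cleaning clause* $\neg g$ of weight $\lambda_d$ for each of the $2^d$ groups.

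The second half repeats the first with all literals negated.

**Lemma 4.** *After $t$ sweeps on the trap, all margins are zero and $\varphi_c=(1-2^{-t})w_c$ for all $c$.*

*Proof.* Suppose that a sweep begins with zero margins and $\varphi_c=(1-\rho)w_c$ for all $c$, where $0<\rho\le1$. We show that each $\varphi_c$ grows by $\rho w_c/2$.

A unit clause whose variable is tied has breakpoints $\varphi_c$ and $w_c$, so it grows by this amount. Thus the root variables get margin $\rho\lambda_0/2=\rho\lambda_1$.

Suppose that all existing variables have margin $\rho\lambda_j$ before round $j$. In a link of this round, the head gives the breakpoint $\varphi_c$. All other breakpoints equal $\varphi_c+\rho\lambda_j=w_c$. So the link grows by $\rho\lambda_j/2$, and after the round all old and new variables have margin $\rho\lambda_j/2$.

After round $d$, a cleaning clause has $k-1\ge2$ breakpoints equal to $\varphi_c+\rho\lambda_d/2<w_c$. It grows by $\rho\lambda_d/2$ and makes its group tied. The second half is symmetric. ∎

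In one half of the list, the links weigh $d2^d\Lambda$ in total, the cleaning clauses $2^{d+1}\Lambda$, and the unit clauses $\bigl((k-2)d+2(k-1)\bigr)2^d\Lambda$. By Lemma 4,

$$L=\tfrac12\sum_c|c|\,w_c=(2k-2)(d+2)\,2^d\Lambda. \tag{4}$$

The unit clauses come in opposite pairs of equal weight, and $x\equiv\frac12$ gives $x(c)\ge1$ for all other clauses. Hence

$$\mathrm{LP}=(kd+2k+2)\,2^d\Lambda. \tag{5}$$

The ratio tends to $2-2/k$ as $d\to\infty$. This completes the proof of Theorem 1.

### 3.3 Outline of the Reduction

The trap depends on an exact balance of weights. After small biases are added to its unit clauses, all its interior local minima are global (§B.1).

We precede the biased trap by a *controller*, a list of clauses of comparatively small weight. The controller cancels the biases, so that the trap still follows Lemma 4. Meanwhile it performs one step of a counter machine per sweep, at a geometrically shrinking amplitude. If the machine never halts, the run stays trapped. If it halts, the controller gives large positive margins to its own variables. This stops the cancellation permanently, and both parts then converge to their optimal values.

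## 4 Applications

All statements in this section refer to the start $\varphi^0=0$.

### 4.1 Three Non-zeros per Row

In the notation of [5], problem (1) has the signed clause–variable matrix as $A$, and $a_c$ is the number of negated literals of $c$. For Max-3SAT we have $a_c\in\{0,1,2,3\}$. So all hypotheses of [5, Theorem 1] hold, except that a row may have three non-zeros. Theorem 2 gives the following.

**Corollary 1.** *If three non-zeros per row are allowed in the class of [5, Theorem 1], it is undecidable whether cyclic midpoint updates converge to the optimal value on a given rational instance.*

### 4.2 Predicting the Bound

**Corollary 2.** *Let $k\ge3$ and $\theta\ge1$. Consider the task of finding, for a given Max-$k$SAT instance, a rational number in $[L,\theta L]$. It is solvable in polynomial time if $\theta\ge2-2/k$, and by no algorithm otherwise.*

*Proof.* In the first case, output $(2-2/k)\,\mathrm{LP}$. In the second, apply Theorem 2 with a rational $\theta'\in(\theta,2-2/k)$. The output would be smaller than $\theta'\,\mathrm{LP}$ exactly when $n\in K$, which would decide $K$. ∎

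### 4.3 Stopping Rules and Convergence Time

The experiments in [5] stop when a sweep gains less than $10^{-7}$. More generally, let a *stopping rule* be any computable function that assigns a number of sweeps to every instance.

**Corollary 3.** *Let $k\ge3$ and $1<\theta<2-2/k$. For every stopping rule, there is a Max-$k$SAT instance with $L=\mathrm{LP}$ on which the rule stops at a value of at least $\theta\,\mathrm{LP}$.*

*Proof.* We may increase $\theta$ to make it rational. If there were no such instance, the value at stopping on the $n$-th instance of Theorem 2 would be below $\theta\,\mathrm{LP}$ exactly when $n\in K$. ∎

For example, on the Max-3SAT instances that the method solves, the number of sweeps needed to get within 33% of the optimum has no computable bound in terms of the input length. For Max-2SAT such a bound exists for every positive accuracy, because $L=\mathrm{LP}$ and one can run the method until the accuracy is reached.

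## 5 Concluding Remarks

The exactness result of [5] for Max-2SAT without hard clauses is the case $k=2$ of a tight ratio $2-2/k$. From $k=3$ on, this ratio is also the exact threshold for predicting the limit by any algorithm.

Our lower bounds use a prescribed clause order, the midpoint rule and exact arithmetic. They do not contradict the experiments of [5], and a run in fixed finite precision has only finitely many states. We leave open whether a random order or a random perturbation of the weights improves the ratio, and whether Theorem 2 has an analogue for max-sum diffusion.

## A Details on Coordinate-wise Updates

*Proof of Lemma 2.* The value $0$ lies in the relative interior of $I_c$ if and only if $I_c=\{0\}$, that is, if two breakpoints are non-positive. Since $w_c>0$, this is type 1.

A value $\varphi_c>0$ lies in the relative interior if and only if $r<\varphi_c<r'$ or $r=r'=\varphi_c$. We have $r_\ell<\varphi_c$ exactly for true literals and $r_\ell=\varphi_c$ exactly for tied ones. So the first alternative gives types 2 and 3, and the second gives types 4 and 5. ∎

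*Proof of Lemma 3.* We follow the argument of [13]. Since $0\le\varphi_c\le f(\varphi)$, the sequence $\varphi^t$ has a limit point $\psi$. The updates and $f$ are continuous, so $f$ equals $L$ along the whole run started at $\psi$. In that run, therefore, $\varphi_c\in I_c$ holds before every update of $c$.

Consider the signs, in $\{-,0,+\}$, of all the numbers $\varphi_c$, $\varphi_c-w_c$ and $m_v$. The interior of $I_c$ contains neither $0$ nor a breakpoint, and each endpoint of $I_c$ is $0$ or a breakpoint. So an update from the relative interior changes no sign. Any other update turns some zero sign into a non-zero one and preserves all non-zero signs.

Updates of the second kind thus occur only finitely often. After the last one the signs are constant, and each clause satisfies the condition of Lemma 2 when it is visited. That condition depends only on the signs, so the current point is an interior local minimum. ∎

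## B Proof of Theorem 2

Fix $d$ such that the ratio of (4) to (5) exceeds $\theta$. Assign distinct numbers $\beta_v\in\{1,2,4,\dots\}$ to the inlets. The integer $\Lambda>\sum_v\beta_v$ will be chosen last. The *biased trap* is the trap with the weight of each positive unit clause $v$ increased by $\beta_v$.

### B.1 The biased trap

**Lemma 5.** *Every interior local minimum of the biased trap is global.*

*Proof.* Call a group *crowded* if it has at least two tied variables. If no group is crowded, then $u_c\le2$ for all $c$, and (3) proves optimality.

Otherwise, choose a crowded group $g^*$ with no crowded proper ancestor. Choose a tied variable $v^*\in g^*$, taking the head if $g^*$ has a tied head. We will derive a contradiction.

Draw an arc from a tied head $a$ to a variable $b$ whenever $b$ is the only tied variable in the parent of the group of $a$. The arcs form a forest on the tied variables. Let $Q$ be the tree containing $v^*$. Its members other than the root are heads, and their groups are proper descendants of the root's group. So $Q$ meets each group at most once.

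Every crowded group that meets $Q$ contains a tied inlet outside $Q$. This is clear if its member of $Q$ is the head. If that member is an inlet, then no arc leaves or enters it, so $Q=\{v^*\}$. In that case all tied variables of the group are inlets, by the choice of $v^*$.

Put $\zeta=1$ on $Q$. Put $\zeta=-1$ on one such inlet in every crowded group meeting $Q$, and $\zeta=0$ elsewhere. Then $\zeta$ is supported on tied variables and is non-zero on an inlet of $g^*$. With $\zeta(g)=\sum_{b\in g}\zeta_b$, we claim:

(i) $\zeta(g)=0$ for every crowded group $g$.

(ii) $\zeta_a=\zeta(g)$ if $g$ contains a tied variable and $a$ is the tied head of a child of $g$.

Claim (i) holds by construction. For (ii), suppose first that $g$ has a single tied variable $b$. Then $a$ and $b$ are joined by an arc and neither has value $-1$, so $\zeta_a=\zeta_b=\zeta(g)$. Suppose next that $g$ is crowded. If $a$ were in $Q$, it would be the root of $Q$, and $g$ would be a crowded proper ancestor of $g^*$. Hence $\zeta_a=0=\zeta(g)$.

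Let $\zeta[c]$ be the sum of $\zeta$ over the unnegated variables of $c$ minus its sum over the negated ones. Since $\zeta$ is supported on tied variables,

$$0=\sum_v\zeta_vm_v=\sum_c\varphi_c\,\zeta[c]. \tag{6}$$

By (i) and (ii), $\zeta[c]=0$ whenever $u_c\ge2$. So only clauses with $u_c=1$ contribute. By Lemma 2, these have $\varphi_c\in\{0,w_c\}$, and the unit clauses among them have $\varphi_c=w_c$.

Reducing (6) modulo $\Lambda$ now shows that $\Lambda$ divides $\sum_{v\text{ inlet}}\zeta_v\beta_v$. But this is a non-empty signed sum of distinct powers of two. It is non-zero and smaller than $\Lambda$ in absolute value, a contradiction. ∎

### B.2 Gates, sources and amplifiers

**Gates.** Assume that all variables of the clause have non-negative margins, and that its weight is at least $\varphi_c$ plus the largest of these margins. Formula (2) gives the following.

| Gate | Clause | Requirement | Effect |
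|---|---|---|---|
| split | $b\vee\neg a$ | $m_b=0$ | both margins become $m_a/2$ |
| minimum | $b\vee\neg a\vee\neg a'$ | $m_b=0$ | $b$ gains $\frac12\min\{m_a,m_{a'}\}$, and $a,a'$ each lose it |
| subtract | $\neg a\vee\neg a'\vee\neg b$ | $m_a=m_{a'}\le m_b$ | all three margins decrease by $m_a$ |
| erase | $\neg a\vee\neg a'$ | $m_a=m_{a'}$ | both margins become $0$ |

A gate keeps its margins non-negative and does not increase their maximum. It increases $\varphi_c$ by at most that maximum. To *reset* a variable, we split it into a new variable and erase both.

**Sources.** A *source of height $H>0$* on a literal $\ell$ has new variables $a,a'$ and consists of the clauses

$$\ell,\qquad\neg\ell\vee\neg a\vee\neg a',\qquad a,\qquad a'$$

in this order, with weights $2H,H,H,H$. We call the second clause its *sink*.

**Lemma 6.** *Suppose that, up to sweep $t$, the source is always entered with $m(\ell)\ge0$ and no other clause changes $m_a$ or $m_{a'}$. On exit in sweep $t$:*

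1. *$m(\ell)\ge0$ and $m_a=m_{a'}=2^{-t}H$. The three unit clauses have $\varphi_c\le w_c$, and the sink has $\varphi_c=(1-2^{1-t})H$.*
2. *If the source was always entered with $m(\ell)=0$, then $m(\ell)=H$ for $t=1$ and $m(\ell)=0$ for $t>1$.*

*Proof.* The first clause has $r_\ell\le\varphi_c\le2H$ and is updated to $H+r_\ell^+/2$. So its slack $2H-\varphi_c$ shrinks by at most a factor of two, and the new margin $m(\ell)$ is at least the new slack. After this update in sweep $t$ we thus have $m(\ell)\ge2^{1-t}H$, with equality under the hypothesis of part 2.

In sweep 1, the sink has two zero breakpoints and stays at $0$. In sweep $t>1$, by induction, its two smallest breakpoints are $r_{\neg a}=r_{\neg a'}=(1-2^{1-t})H$. So it subtracts $2^{1-t}H$ from each of $m(\ell)$, $m_a$ and $m_{a'}$.

In both cases the last two clauses are visited with $m_a=m_{a'}=0$. They halve their slacks and create the margins $2^{-t}H$. ∎

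**Drains.** A *drain of size $H>0$* on a variable $v$ consists of sources of height $H$ on new variables $p,p'$, followed by the clause $\neg p\vee\neg p'\vee\neg v$ of weight $H$. If $m_v\ge H$ in sweep 1, this clause gets $\varphi_c=H$. It subtracts $H$ from $m_v$ and makes $p,p'$ tied. In later sweeps with $m_v\ge0$, its two smallest breakpoints equal $H$, so it does not move.

**Amplifiers.** We define an *amplifier* with input variable $X$, a new output variable $Y$, integer gain $G\ge1$ and initial value $y_0\ge0$.

Start with $X$ as the only *holder*. In each of $2G$ rounds, and for each holder $a$ existing before the round, create a new holder $b$ and the *pump* clause $a\vee\neg b\vee\neg Y$ of weight $16$. Let $R$ be the number of pumps and put $H=8R+16$. The amplifier lists, in this order:

1. sources of height $H$ on the new holders, and a source of height $H+y_0$ on $Y$;
2. the pumps, in order of creation;
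3. a drain of size $16$ on $Y$, and a drain on every holder.

The drain on $X$ has size $16G$. The drain on any other holder has size $H-8+8j$, where $j$ is the number of pumps containing that holder unnegated.

**Lemma 7.** *Suppose that, up to sweep $t$, the amplifier is always entered with $Y$ and the new holders tied, and no other clause changes the margins of the auxiliary variables of its sources and drains. Suppose also that the margins $\chi_1,\dots,\chi_t$ of $X$ on entry are non-negative, with $\chi_1=0$ and sum at most $8$. On exit in sweep $t$:*

1. *$m_Y=y_0$ if $t=1$, and $m_Y=G\chi_t$ if $t>1$.*
2. *Every holder has margin $4^{-G}\chi_t$.*
3. *All margins in the amplifier are non-negative, and all its clauses have $\varphi_c\le w_c$.*

*Proof.* In sweep 1, each pump is visited with $m_a\ge0$ and $m_b,m_Y\ge16$, so it gets $\varphi_c=8$. After the pumps, $m_Y=16+y_0$ and the margin of each holder equals the size of its drain. The drains then leave the stated margins.

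In a later sweep, the sources and drains leave the holders and $Y$ unchanged. A pump is visited with $m_b=0$, $m_Y\ge0$ and $0\le m_a\le\chi_t$. Inductively,

$$8\ge\varphi_c\ge8-\tfrac12\sum_{j<t}\chi_j\ge\chi_t .$$

So its two smallest breakpoints are $\varphi_c-m_a\ge0$ and $\varphi_c$, and it decreases by $m_a/2$. This divides $m_a$ equally between $a$ and $b$, and adds $m_a/2$ to $m_Y$. The margins of the holders always sum to $\chi_t$, so each round adds $\chi_t/2$ to $m_Y$. ∎

### B.3 One step of a counter machine

By Minsky's theorem [10, Ch. 14], there is a deterministic two-counter machine for which the set $K$ of all $n$ such that it halts from the counter values $(n,0)$ is undecidable.

Add a third counter $n_3$, initially zero, and insert an increment of $n_3$ after every instruction. Replace halting by a one-state loop that decrements $n_3$ until it is zero and then enters a *final* state. Each value of $n_3$ occurs in at most three non-final configurations of a run.

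Describe the new machine by transitions $j$. Each has a source state, a target state, a test (none, $n_i=0$ or $n_i>0$) and counter changes $\delta_{ji}\in\{-1,0,1\}$. Exactly one transition is enabled in each non-final configuration.

The *code* of a configuration is the vector with the following coordinates:

- the amplitude $\alpha=2^{-n_3}$;
- $\gamma_i=2^{-n_i}\alpha$ for $i=1,2,3$;
- for each state $s$, the number $q_s=\alpha$ if $s$ is the current state, and $q_s=0$ otherwise.

Let $\xi^1,\xi^2,\dots$ be the codes along the run, with amplitudes $\alpha_1,\alpha_2,\dots$. All coordinates of $\xi^t$ lie in $[0,\alpha_t]$, and

$$\sum_{t:\ \xi^t\text{ non-final}}\alpha_t\le6. \tag{7}$$

A final configuration of the run has $q_{\rm final}=1$. In $\xi^1$, only $\gamma_1=2^{-n}$ depends on $n$.

An *expression* is built from the coordinates other than $q_{\rm final}$ by minima, halving, and differences that are non-negative on all non-final codes.

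**Lemma 8.** *One quarter of each coordinate of the next code is an expression in the current non-final code.*

*Proof.* The expression $\eta_i=\gamma_i-\min\{\gamma_i,\alpha-\gamma_i\}$ equals $\alpha$ if $n_i=0$, and $0$ otherwise. For a transition $j$ out of state $s$, let $e_j$ be the minimum of $q_s$ and one of $\alpha$, $\eta_i$, $\alpha-\eta_i$, according to its test. Then $e_j=\alpha$ for the enabled transition and $e_j=0$ for the others. The next code is

$$\alpha'=\sum_j2^{-\delta_{j3}}e_j,\qquad q_s'=\sum_{j\text{ into }s}2^{-\delta_{j3}}e_j,\qquad\gamma_i'=\sum_j2^{-\delta_{j3}-\delta_{ji}}\min\{\gamma_i,e_j\}.$$

After division by four, every term is obtained by repeated halving, and every sum is at most $\alpha$. Such a sum $E_1+\dots+E_r$ is the expression $\alpha-(\alpha-E_1-\dots-E_r)$. ∎

Let $X_i$ be a variable, called a *register*, for each coordinate $i$ of the code. Let $Y_i$ be a further variable for each coordinate other than $q_{\rm final}$.

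**Lemma 9.** *There are an integer $G\ge1$ and a list of gates, both independent of $n$, with the following property. Suppose that $\xi^t$ is non-final, $m_{Y_i}=G\xi^t_i$ for all $i$, all other variables of the list are tied, and the weights are large enough. Then the list ends with $m_{X_i}=\xi^{t+1}_i$ for all $i$.*

*Proof.* Say that a variable *holds $E$ at scale $j$* if its margin is $2^{-j}G\,E(\xi^t)$. A split turns one such variable into two at scale $j+1$. So we can make any number of copies and increase scales at will. The three operations are realized as follows.

- For halving, note that holding $E$ at scale $j+1$ means holding $E/2$ at scale $j$.
- For a minimum, bring both arguments to one scale and use a minimum gate with a new output.
- For $E-E'$, bring $E$ and two copies of $E'$ to one scale and use a subtract gate.

Evaluate the expressions of Lemma 8 in this way, with a separate copy for each occurrence of an input. Finish with splits into the registers, arranged so that all results have a common scale $N$. The list does not depend on $G$, so we may take $G=2^{N+2}$. ∎

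### B.4 The instance

The controller begins with the *core*, which consists of the following parts in order.

1. For each coordinate $i$ other than $q_{\rm final}$, an amplifier from $X_i$ to $Y_i$ with gain $G$ and initial value $\xi^1_i$. It is followed by resets of all its holders, including $X_i$.
2. The list from Lemma 9, followed by resets of all its variables except the registers.
3. For each inlet $v$ of the trap, with new variables $z,z'$: sources of height $2\beta_v$ on $\neg z$ and on $\neg z'$, then the *coupling* $z\vee z'\vee\neg v$, and then $z\vee z'$. The last two clauses have weight $2\beta_v$.

All gates, including those in resets, have weight $8G$. The only weights that depend on $n$ are the four weights of the source on the amplifier output for $\gamma_1$. They are bounded uniformly in $n$.

The *core variables* are the variables of these clauses other than the inlets. Let $\nu$ be their number, $\kappa$ the number of core clauses, and $\omega$ an integer upper bound on the core weights for all $n$. Put $h=2\omega\,4^\kappa$. The controller continues as follows.

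4. The *large amplifier*, whose input is the register $X_{\rm final}$ of $q_{\rm final}$. It has a new output $S$, gain $(\nu+1)h$ and initial value $0$.
5. A *flood clause* $b\vee\neg S$ of weight $2h$ for each core variable $b$.

The instance is the controller followed by the biased trap. The controller does not depend on $\Lambda$, and its only clauses that contain trap variables are the couplings.

Let $T$ be the index for which $\xi^{T+1}$ is final, or $T=\infty$ if $n\notin K$. The inserted instructions ensure that $T\ge2$.

**Lemma 10.** *In every sweep $t\le T$, the following hold.*

1. *After the core, the registers have margins $\xi^{t+1}$, all core variables have non-negative margins, and all core clauses have $\varphi_c\le w_c$.*
2. *After the large amplifier, $m_S=0$ if $t<T$, and $m_S=(\nu+1)h$ if $t=T$. For $t<T$, the flood clauses stay at $0$.*
3. *After the sweep, the trap variables are tied. The trap clauses have the values given by Lemma 4 for the unbiased trap, increased by $\beta_v$ on each positive unit clause $v$.*

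*Proof.* We use induction on $t$. By Lemma 7 and (7), part 1 of the core produces $m_{Y_i}=G\xi_i^t$. For $t=1$, this is the prescribed initial value. The gates in sweep $t$ see margins of at most $G\alpha_t$, so by (7) the weight $8G$ suffices for them.

All registers are tied before part 2. For $X_{\rm final}$ this holds because it has so far received only zeros. Lemma 9 now gives the new register values. The resets restore the hypotheses of Lemmas 7 and 9 for the next sweep.

In sweep 1, a coupling is visited with $m_z=m_{z'}=-2\beta_v$ and $m_v=0$, so it gets $\varphi_c=\beta_v$. The clause $z\vee z'$ then also gets $\beta_v$ and makes $z,z'$ tied. In later sweeps, all literals of these two clauses are tied when they are visited, so neither clause moves. This proves statement 1.

Lemma 7 gives the stated value of $m_S$. For $t<T$, it also shows that the holders of the large amplifier are tied on exit, so they need no resets. A flood clause then has the breakpoints $-m_b\le0$ and $0$, so it stays at $0$. This proves statement 2.

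Finally, the coupling of an inlet $v$ contributes the constant $-\beta_v$ to $m_v$. The first trap clause containing $v$ is its positive unit clause. Compared with the unbiased trap, both breakpoints of this clause are increased by $\beta_v$, and hence so is its updated value. The two contributions to $m_v$ cancel, and all other trap updates are as in Lemma 4. This proves statement 3. ∎

### B.5 The case $n\notin K$

Here Lemma 10 holds for all $t$. From $\max\{P_v,N_v\}\ge(P_v+N_v)/2$ we get $f(\varphi)\ge\frac12\sum_c|c|\varphi_c$, where the sum is over the trap clauses. Letting $t\to\infty$ and using (4),

$$L\ge(2k-2)(d+2)\,2^d\Lambda .$$

Let $C$ bound the sum of the biases and the controller weights, independently of $n$ and $\Lambda$. By (5),

$$\mathrm{LP}\le(kd+2k+2)\,2^d\Lambda+C .$$

By the choice of $d$, a sufficiently large $\Lambda$ gives $L\ge\theta\,\mathrm{LP}$ for all $n\notin K$. We fix such a $\Lambda$.

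### B.6 The case $n\in K$

For a controller clause $c$, let $\pi_c$ be the number of its unnegated controller variables. Call $c$ *settled* if one of the following holds:

- $\pi_c=0$ and $\varphi_c\ge w_c$;
- $\pi_c=1$ and $\varphi_c\le w_c$;
- $\pi_c\ge2$ and $\varphi_c=0$.

The couplings have $\pi_c=2$, so the first two cases involve only controller variables.

**Lemma 11.** *If $c$ is settled and its controller variables have non-negative margins, then both properties hold after its update.*

*Proof.* If $\pi_c\ge2$, two breakpoints are non-positive and $\varphi_c$ stays $0$.

If $\pi_c=1$, the unnegated literal $\ell$ has $r_\ell\le\varphi_c$, and all other breakpoints are at least $\varphi_c$. The new value is therefore at least $r_\ell$ and at most each of the other breakpoints, including $w_c$.

If $\pi_c=0$, then $w_c$ is a smallest breakpoint. The new value is at least $w_c$ and at most every $r_\ell$.

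In the last two cases, the claim about margins follows from $m(\ell)=\varphi_c-r_\ell$. ∎

**The core settles.** In sweep $T$, each flood clause is visited with $m_b\ge0$ and $m_S\ge2h$, so it gets $\varphi_c=h$. Hence sweep $T+1$ begins with all core variables at margin at least $h$. All core clauses still have $\varphi_c\le w_c\le\omega$.

Suppose that a core clause is visited in this sweep while all core variables have margin at least $M\ge2\omega$. Then (2) gives the following.

- If $\pi_c\ge2$, the new value is $0$.
- If $\pi_c=1$, the new value is $w_c/2$.
- If $\pi_c=0$, the new value is $(w_c+\varphi_c+\mu)/2\ge w_c$, where $\mu\ge M$ is the smallest margin of a variable of $c$.

In the first two cases, margins change by at most $\omega$. In the third, the margins of the variables of $c$ remain at least $(\mu-\omega)/2$. So the clause becomes settled, and all core variables keep margin at least $M/4$. Since $h=2\omega\,4^\kappa$, this applies to all $\kappa$ core clauses in turn.

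**The controller stays settled.** After the core in sweep $T+1$, all controller variables have non-negative margins. The flood clauses are settled. So are the pumps of the large amplifier and the last clause of each of its drains.

The remaining controller clauses belong to the sources of the large amplifier, including the sources inside its drains. These sources are on unnegated variables, and no other clause contains their auxiliary variables.

Apply Lemma 6(1) to these sources and Lemma 11 to all other controller clauses. By induction, the following hold at the end of every sweep $t>T$. All controller variables have non-negative margins. All controller clauses are settled, except for the sinks in the large amplifier, which satisfy $\varphi_c=(1-2^{1-t})w_c$.

**The limit.** In particular, all couplings are $0$ from sweep $T+1$ on. The trap clauses are then updated as in the biased trap alone, started from some non-negative point. By Lemmas 3 and 5, their part of $f$ tends to the optimum $\mathrm{LP}_{\rm trap}$ of the biased trap.

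Each controller variable $b$ has $\max\{P_b,N_b\}=P_b$. So the rest of $f$ equals

$$\sum_{c\text{ in the controller}}\bigl[(w_c-\varphi_c)^+ +\pi_c\varphi_c\bigr].$$

A settled clause contributes $w_c$ if $\pi_c\ge1$, and $0$ if $\pi_c=0$. The remaining sinks have $\pi_c=0$, and their contributions tend to $0$. Thus

$$L=\mathrm{LP}_{\rm trap}+\sum_{c:\ \pi_c\ge1}w_c .$$

Extend an optimal $x$ for the biased trap by setting all controller variables to $1$. The resulting point has exactly this value, so $L\le\mathrm{LP}$. Weak duality gives $L=\mathrm{LP}$, which completes the proof of Theorem 2. ∎
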